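# Minimax Estimation of the Account-Day Covariance in Multi-level Log-Gaussian Cox Processes with Rough Main Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-level log-Gaussian Cox process of Xu et al. (2020), the log intensity contains an account effect, a day effect and an account-day effect. We ask how regular the first two must be for the covariance function $R_Z$ of the third to be estimable at the same rate as if they were absent. We consider $n$ independent accounts, $m\asymp n$ independent days, and a Lipschitz marginal intensity bounded away from zero. The account and day effects are $\alpha$-Hölder in mean square, and $R_Z$ has Hölder smoothness $\gamma\ge1$. For every such $\alpha$ and $\gamma$, we determine the minimax exponent for estimating $R_Z$ at a point. The rate $(nm)^{-\gamma/(2\gamma+2)}$, which is optimal without main effects, is attainable if $\alpha>\gamma/(8\gamma+8)$ and unattainable if $\alpha<\gamma/(8\gamma+8)$. For constant $R_Z$ the threshold is $1/8$, and the minimax rate below it is $(nm)^{-(16\alpha+1)/(16\alpha+4)+o(1)}$. The estimator combines singular value thresholding with pairs of nearly simultaneous events. The lower bound, proved within the Gaussian model, shows that rapidly oscillating main effects can imitate an interaction.

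**Keywords:** Crossed Random Effects, Log-Gaussian Cox Process, Minimax Rate, Moment Matching, Multi-level Analysis

## 1. Introduction

Event times recorded for many accounts over many days form a two-way array of point processes. Motivated by stock trading records, Xu et al. (2020) wrote the random part of the log intensity of account $i$ on day $j$ as $X_i(t)+Y_j(t)+Z_{ij}(t)$, where $t$ is the time of day. The covariance function $R_Z$ of the last term describes the variation that neither the account nor the day explains.

If the log intensities were observed, double centering at each $t$ would remove the main effects $X_i$ and $Y_j$, however irregular they were. Events in different cells, however, never occur at the same time. Any comparison of cells involves averaging over time, and the time average of $\exp[X_i(t)+Y_j(t)]$ need not be the product of an account factor and a day factor. Additive effects that vary quickly can therefore look like an interaction. The smoothness conditions of Xu et al. (2020) exclude very rough effects. Such effects are worth considering for financial data, where log-volatility has been reported to have a Hurst index near $0.1$ (Gatheral et al., 2018).

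We determine how much of $R_Z$ can be hidden in this way. Suppose that the main effects are $\alpha$-Hölder in mean square and that $R_Z$ has Hölder smoothness $\gamma\ge1$. Suppose also that days are independent, that $m\asymp n$, and that the marginal intensity is Lipschitz and bounded away from zero. We prove that the minimax error for $R_Z$ at a point is $(nm)^{-\psi+o(1)}$, where

$$
\psi=\min\left\{\frac{\gamma}{2\gamma+2},\ \frac{(16\alpha+1)\gamma}{(16\alpha+4)\gamma+16\alpha+2}\right\}. \tag{1}
$$

The two branches meet at $\alpha_*=\gamma/(8\gamma+8)$. We write $\gamma=\infty$ for the case of a constant $R_Z$, and read both formulas as limits in that case.

Thus very little regularity makes the main effects harmless, since $\alpha>1/8$ always suffices. Moreover, the exponent does not vanish as $\alpha\downarrow0$. The reason is that a spurious interaction is an integral over time of rank-one matrices, so its nuclear norm stays bounded at every level of roughness. Our estimator uses both this spectral information and the fine timing of events.

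### 1.1 Literature review

The closest work is Xu et al. (2020), whose estimator was extended to mixtures of accounts by Yin et al. (2021). The smoothness conditions of Xu et al. imply ours with $\alpha=1/2$ and $\gamma=1$. When $m\asymp n$, their error bound for $R_Z$ is at best of order $n^{-1/6}$, whereas we obtain the optimal order $n^{-1/2}$. Their bound is uniform in time and allows serially dependent days, while ours is pointwise and assumes independent days. Multi-level models for directly observed curves (Di et al., 2009; Shou et al., 2015) and methods for independently replicated point processes (Wu et al., 2013; Picard et al., 2024) do not face the confounding studied here. We know of no earlier minimax result for this confounding.

A related problem is variance estimation in regression with a rough mean (Wang et al., 2008; Robins et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026). For a constant variance, a univariate random design and a mean of smoothness $s\le1$, the minimax exponent is $\min\{1/2,4s/(4s+1)\}$. Substituting $s=2\alpha$ gives our threshold $1/8$ but not our exponent, which is strictly larger throughout $0<\alpha<1/8$. We take from this literature the use of unusually close pairs and the idea of trading a rough mean against a variance. Aronow and Lopatto (2026) also use local weights whose squares sum to one, as we do in the lower bound.

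Several other tools are borrowed. Soft thresholding of a partially observed matrix follows Koltchinskii et al. (2011). Estimators whose bias is a product of two errors are standard in semi-parametric theory, and Abadie et al. (2024) combine them with matrix completion. Latent interactions in two-way arrays are studied by Menzel (2021), and Hounyo and Lin (2026) estimate their variance by a truncated singular value decomposition. Our lower bound uses the second moment method (Ingster and Suslina, 2003) and moment matching (Lepski et al., 1999; Cai and Low, 2011).

### 1.2 Organization of the paper

Section 2 gives the model and the estimator. Section 3 states and discusses the upper and lower bounds, which are proved in Appendices A and B.

## 2. Estimation of the Account-Day Covariance

### 2.1 Model formulation

Let $X_i$, $Y_j$ and $Z_{ij}$, for $i\le n$ and $j\le m$, be mutually independent centered Gaussian processes on $[0,1]$. Their covariance functions are $R_X$, $R_Y$ and $R_Z$, and their variance functions are $\sigma_X^2$, $\sigma_Y^2$ and $\sigma_Z^2$. Given these processes, the observations $N_{ij}$ are independent Poisson processes with intensities

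$$
\lambda_{ij}(t)=\rho(t)\,a_i(t)\,b_j(t)\exp[Z_{ij}(t)-\sigma_Z^2(t)/2], \tag{2}
$$

where $a_i=\exp(X_i-\sigma_X^2/2)$ and $b_j=\exp(Y_j-\sigma_Y^2/2)$. This is the model of Xu et al. (2020) with independent days, parametrized by the marginal intensity $\rho$. The functions $\rho$, $R_X$, $R_Y$ and $R_Z$ are unknown. The target is $R_Z(s_0,t_0)$ at a fixed point $(s_0,t_0)\in[0,1]^2$.

For a function $f$, write

$$
N_{ij}(f)=\sum_{u\in N_{ij}}f(u),\qquad M_{ij}(f)=\mathbb E[N_{ij}(f)\mid X,Y]=\int f\rho\,a_ib_j .
$$

For matrices, $\circ$ is the entrywise product and $\langle\cdot,\cdot\rangle$ is the trace inner product. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

### 2.2 Covariance estimation

Split the accounts into halves $\mathcal I_1,\mathcal I_2$ and the days into halves $\mathcal J_1,\mathcal J_2$, and let $n_2=|\mathcal I_2|$ and $m_2=|\mathcal J_2|$. Data matrices are indexed by $\mathcal I_1\times\mathcal J_1$. Draw a matrix $\Omega$ of independent Bernoulli$(1/2)$ variables.

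Let $I\ni s_0$ and $J\ni t_0$ be subintervals of $[0,1]$ of length $h$. For $f$ supported on $I$ and $g$ supported on $J$, define

$$
\widehat A(f,g)=\sum_{i,j}\Omega_{ij}\sum_{u,v\in N_{ij}}^{u\ne v}f(u)g(v).
$$

Put $w(s,t)=\rho(s)\rho(t)\sum_{i,j}\Omega_{ij}a_i(s)a_i(t)b_j(s)b_j(t)$. Campbell's theorem gives

$$
\mathbb E[\widehat A(f,g)\mid X,Y,\Omega]=\iint f(s)g(t)\,w(s,t)\,e^{R_Z(s,t)}\,ds\,dt. \tag{3}
$$

To isolate $R_Z$, we must estimate

$$
W(f,g)=\iint f(s)g(t)\,w(s,t)\,ds\,dt=\langle\Omega\circ M(f),M(g)\rangle. \tag{4}
$$

We do so from two estimators of the mean matrix.

The first is spectral. Let $\widehat M(f)$ be obtained from $2(1-\Omega)\circ N(f)$ by replacing each singular value $x$ with $(x-\tau)_+$.

The second uses nearly simultaneous events. Divide $J$ into equal coarse bins of length of order $n^{-2/3}$, and divide these into fine bins $B_\ell$ of length $\epsilon$. On each coarse bin, let $\widehat\pi$ be the number of events from the block $\mathcal I_2\times\mathcal J_2$ per cell and per unit time, raised to $1/\log n$ if it is smaller. Write $\widehat\pi_\ell$ for its value on $B_\ell$. With $N_{i\cdot}=\sum_{j\in\mathcal J_2}N_{ij}$ and $N_{\cdot j}=\sum_{i\in\mathcal I_2}N_{ij}$, set

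$$
\widetilde M_{ij}(g)=\sum_\ell\frac{N_{i\cdot}(g1_{B_\ell})\,N_{\cdot j}(1_{B_\ell})}{n_2m_2\,\epsilon\,\widehat\pi_\ell}. \tag{5}
$$

Thus an event of account $i$ on another day is paired with an event of another account on day $j$ at almost the same time of day.

The two estimators are combined as

$$
\widehat W(f,g)=\sum_{i,j}\Omega_{ij}\left\{\widehat M_{ij}(f)N_{ij}(g)+\big[N_{ij}(f)-\widehat M_{ij}(f)\big]\widetilde M_{ij}(g)\right\}. \tag{6}
$$

Finally, let $f_k(s)=[(s-s_0)/h]^k1_I(s)$ and $g_l(t)=[(t-t_0)/h]^l1_J(t)$. Solve the local polynomial equations

$$
\sum_{k'+l'<\gamma}\widehat W(f_{k+k'},g_{l+l'})\,\widehat\beta_{k'l'}=\widehat A(f_k,g_l),\qquad k+l<\gamma, \tag{7}
$$

where all indices are nonnegative integers. When $\gamma=\infty$, only the index $(0,0)$ is used. The estimator is $\widehat R_Z(s_0,t_0)=\log\widehat\beta_{00}$, set to zero if this is undefined.

### 2.3 Bandwidth selection

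We may assume $\alpha\le1/4$, because replacing a larger $\alpha$ by $1/4$ enlarges the model and leaves $\psi$ unchanged. Take

$$
h=n^{-2\psi/\gamma},\qquad \epsilon=(n^3h)^{-1/(4\alpha+1)},\qquad \tau=\sqrt{nh}\,\exp[(\log n)^{2/3}], \tag{8}
$$

so that $h=1$ when $\gamma=\infty$. In (5), $\epsilon$ is rounded by a bounded factor to make the bins fit.

Put $r_n=1/(n\sqrt\epsilon)$. Substitution in (1) and (8) gives

$$
n^{-1/2}\le h\le1,\qquad \epsilon\le n^{-5/4},\qquad r_n=\sqrt{nh}\,\epsilon^{2\alpha}\le\sqrt n, \tag{9}
$$

$$
\frac{\max(1,r_n)}{nh}=n^{-2\psi}. \tag{10}
$$

In addition, $r_n$ is a power of $n$ whose exponent has the sign of $\alpha_*-\alpha$.

## 3. Asymptotic Properties

### 3.1 Convergence rate of the covariance estimator

Fix $L>1$, $\alpha\in(0,1]$ and $\gamma\in[1,\infty]$. We use the following conditions.

**[C1]** $L^{-1}\le m/n\le L$.

**[C2]** $L^{-1}\le\rho(t)\le L$ and $|\rho(s)-\rho(t)|\le L|s-t|$ for all $s,t$.

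**[C3]** $\sigma_X^2(t)\le L$ and $\mathbb E[X_i(s)-X_i(t)]^2\le L|s-t|^{2\alpha}$ for all $s,t$, and the same holds for $Y_j$.

**[C4]** If $\gamma<\infty$, then $R_Z$ and its partial derivatives of order less than $\gamma$ are bounded by $L$. Those of order $\lceil\gamma\rceil-1$ are Hölder continuous with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. If $\gamma=\infty$, then $R_Z$ is a constant in $[0,L]$.

Condition C1 makes the two dimensions of the array comparable. Condition C2 concerns only the average daily profile and follows from the conditions of Xu et al. (2020). Condition C3 allows, for example, fractional Brownian motion with Hurst index $\alpha$, and does not restrict the ranks of $R_X$ and $R_Y$. Condition C4 is the usual smoothness condition on the target. Let $\mathcal P$ be the set of laws of model (2) that satisfy C2–C4.

**Theorem 1** *Under condition C1, for every $\eta>0$ and uniformly over $\mathcal P$, as $n\to\infty$,*

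$$
\widehat R_Z(s_0,t_0)-R_Z(s_0,t_0)=O_p\big[(nm)^{-\psi+\eta}\big].
$$

*If $\alpha>\alpha_*$, this also holds with $\eta=0$.*

The proof is in Appendix A.

The leading bias of (6) is an inner product of the errors of the two matrix estimators. The error of $\widehat M$ is small in operator norm at every level of roughness. The bias of $\widetilde M$ is small in nuclear norm, because its leading part is an integral of an account increment times a day increment. These norms are dual, so the two gains multiply. Below the threshold, the fine bins are so short that almost all of them are empty even after the whole array is pooled.

### 3.2 Minimax lower bounds

The next theorem shows that neither branch of (1) can be improved.

**Theorem 2** *Under condition C1,*

$$
\liminf_{n\to\infty}\ \inf_{\widetilde R}\ \sup_{P\in\mathcal P}P\big\{|\widetilde R-R_Z(s_0,t_0)|\ge\delta_n\big\}\ge\tfrac14,
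$$

*where the infimum is over all estimators, in each of the following cases.*

*(a) $\delta_n=c_0(nm)^{-\gamma/(2\gamma+2)}$ for a sufficiently small $c_0>0$. This holds even if it is known that $\rho\equiv1$ and $X_i=Y_j=0$.*

*(b) $\alpha<\alpha_*$ and $\delta_n=(nm)^{-\psi-\eta}$ for any $\eta>0$. This holds even if it is known that $\rho\equiv1$.*

The proof is in Appendix B.

For part (b), we give $X_i$ and $Y_j$ about $r_n$ components that oscillate at scale $\epsilon$. The $k$th account oscillation has correlation $\varrho_k$ with the $k$th day oscillation. Averaging this pair over time produces a rank-one interaction with variance proportional to $\varrho_k^2$. We add a true interaction with variance proportional to $1-\varrho_k^2$. The contribution of order $\varrho_k^2$ to the likelihood then almost cancels, and higher orders are removed by moment matching.

The two theorems have the following consequence for a constant $R_Z$.

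**Corollary 1** *Under conditions C1–C4 with $\gamma=\infty$, the minimax rate for $R_Z$ is $(nm)^{-1/2}$ if $\alpha>1/8$. If $0<\alpha\le1/8$, it is*

$$
(nm)^{-\frac{16\alpha+1}{16\alpha+4}+o(1)}.
$$

*In particular, uniform estimation at the parametric rate is impossible for $\alpha<1/8$, but the exponent exceeds $1/4$ for every $\alpha>0$.*

**Remark 1** *Above the threshold, the bounds match up to constants. At and below it, they determine the exponent but leave a subpolynomial factor open. The estimator uses exact event times and known $(\alpha,\gamma)$. We do not treat serially dependent days or arrays whose dimensions have different orders.*

## Appendix A: Proof of Theorem 1

All bounds are uniform over $\mathcal P$. We write $U\prec V$ if $U=O_p(n^\eta V)$ for every $\eta>0$. Let $\mathbb E_0$ denote expectation given all $X_i$ and $Y_j$.

### A.1 Preliminary bounds

By C3 and the theorems of Kolmogorov and Fernique, the $\alpha'$-Hölder norms of $X_i$ and $Y_j$ are uniformly sub-Gaussian for each $\alpha'<\alpha$. The variance functions are $\alpha$-Hölder. This has three consequences.

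- The variables $\sup_ta_i$, $\sup_tb_j$, $1/\inf_ta_i$ and $1/\inf_tb_j$ have bounded moments of every order.
- With probability tending to one, $\Lambda=\max_{i,j}\{1,\sup_ta_i,\sup_tb_j\}$ is at most $\exp(C\sqrt{\log n})$.
- The largest oscillation of any $a_i$ or $b_j$ over a fine bin is $\prec\epsilon^\alpha$.

Since $R_Z$ is bounded, the factorial moment formulas for a Cox process give

$$
\mathbb E_0N_{ij}(F)^2\le C(1+\sup_t a_ib_j)^2\int F^2,\qquad \mathbb E_0N_{ij}(1)^{16}\le C\Lambda^{32}. \tag{11}
$$

We also use a special case of the main theorem of Tropp (2016). If a matrix $A$ has $O(n)$ rows and columns and independent centered entries, then

$$
(\mathbb E\|A\|_{\rm op}^2)^{1/2}\le C\sqrt{n\log n}\,\max_{i,j}(\mathbb EA_{ij}^2)^{1/2}+C\log n\,\big(\mathbb E\max_{i,j}A_{ij}^2\big)^{1/2}. \tag{12}
$$

### A.2 Estimation of $W$

**Lemma 1** *For $f=f_k$ and $g=g_l$ with $k,l$ fixed, $\widehat W(f,g)-W(f,g)=O_p(nh)+U$, where $U\prec nh\,r_n$.*

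**Proof.** Write $e^f=N(f)-M(f)$, $e^g=N(g)-M(g)$ and $D=M(f)-\widehat M(f)$.

*Step 1: the spectral estimator.* Let $A$ be either $2(1-\Omega)\circ N(f)-M(f)$ or $\Omega\circ e^f$. Given $X,Y$, its entries are independent and centered. By (11),

$$
\mathbb E_0A_{ij}^2\le C\Lambda^4h,\qquad \mathbb E_0\max A_{ij}^2\le\Big(\sum\mathbb E_0A_{ij}^{16}\Big)^{1/8}\le C\Lambda^4n^{1/4}.
$$

As $nh\ge\sqrt n$, (12) shows that $\|A\|_{\rm op}\le\tau$ with probability tending to one. On this event $\|D\|_{\rm op}\le2\tau$, and Weyl's inequality gives $\|\widehat M(f)\|_*\le\|M(f)\|_*$. The matrix $M(f)$ is an integral over $I$ of rank-one matrices, so $\|M(f)\|_*\le C\Lambda^2nh$. Using $\|D\|_F^2\le\|D\|_{\rm op}\|D\|_*$, we obtain

$$
\|D\|_{\rm op}+\|\Omega\circ e^f\|_{\rm op}\prec(nh)^{1/2},\qquad \|D\|_*\prec nh,\qquad \|D\|_F\prec(nh)^{3/4}. \tag{13}
$$

*Step 2: the bias of $\widetilde M$.* Let $\bar a$ and $\bar b$ be the averages of $a_i$ over $\mathcal I_2$ and of $b_j$ over $\mathcal J_2$. Put

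$$
p_i=\rho a_i\bar b,\qquad q_j=\rho\bar ab_j,\qquad \pi=\rho\bar a\bar b,
$$

so that $p_iq_j=\pi\rho a_ib_j$.

The $a_i$ are independent with mean identically one. Hence $\mathbb E[\bar a(s)-\bar a(t)]^2\le C|s-t|^{2\alpha}/n$, and likewise for $\bar b$. By C2 and (11), the histogram defining $\widehat\pi$ estimates $\pi(t)$ with mean absolute error at most

$$
C\big[n^{-2/3}+n^{-1/2-2\alpha/3}+(n^2n^{-2/3})^{-1/2}\big]\le Cn^{-1/2-2\alpha/3}.
$$

Since $1/\inf\pi=O_p(1)$, with probability tending to one the truncation at $1/\log n$ does not increase the error. Therefore $\int_J|\widehat\pi-\pi|=O_p(hn^{-1/2-2\alpha/3})$.

Write $\widetilde M(g)=M(g)+\Delta+\Xi$, where $M(g)+\Delta=\mathbb E_0[\widetilde M(g)\mid\widehat\pi]$. Let $F^\circ$ be the function obtained by averaging $F$ over each fine bin. Because $\widehat\pi$ is constant on fine bins,

$$
\Delta_{ij}=\int_Jg\rho a_ib_j\Big(\frac{\pi}{\widehat\pi}-1\Big)-\int_J\frac{[gp_i-(gp_i)^\circ]\,[q_j-q_j^\circ]}{\widehat\pi}.
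$$

The oscillation of $g$ over a fine bin is $O(\epsilon/h)$, which is $O(\epsilon^\alpha)$ by (9). Each factor in square brackets is thus uniformly $\prec\epsilon^\alpha$. Both integrands are matrices of rank at most one. With $d=\epsilon^{2\alpha}+n^{-1/2-2\alpha/3}$, it follows that

$$
\max_{i,j}|\Delta_{ij}|\prec hd,\qquad \|\Delta\|_*\prec nhd. \tag{14}
$$

*Step 3: the error decomposition.* Let $Q=\Omega\circ(e^f+D)$. Expanding (6) gives

$$
\begin{aligned}
\widehat W-W={}&\langle\Omega,M(f)\circ e^g+e^f\circ M(g)\rangle-\langle\Omega\circ D,e^g\rangle+\langle\Omega\circ e^f,\Delta\rangle\\
&+\langle\Omega\circ D,\Delta\rangle+\langle Q,\Xi\rangle .
\end{aligned} \tag{15}
$$

Given $X,Y,\Omega$, the cells with $\Omega_{ij}=1$ are independent of one another and of $(D,\Delta)$. By (11), the first term has second moment $O(n^2h^3)$. The second has conditional variance $\prec h\|D\|_F^2$, so it is $\prec(nh)^{3/4}$. The third has conditional variance $\prec h\|\Delta\|_F^2$, so it is $\prec nh^{3/2}d$. All three terms are $O_p(nh)$.

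For the fourth term, $\Delta$ is independent of $\Omega$. Hence (12) and (14) give $\|(\Omega-\frac12)\circ\Delta\|_{\rm op}\prec\sqrt n\,hd$, and

$$
|\langle\Omega\circ D,\Delta\rangle|\le\tfrac12\|D\|_{\rm op}\|\Delta\|_*+\|D\|_*\,\|(\Omega-\tfrac12)\circ\Delta\|_{\rm op}\prec(nh)^{3/2}d.
$$

By (9), $(nh)^{3/2}d\le Cnh(r_n+n^{-2\alpha/3})$, which is of the required form.

*Step 4: the noise in $\widetilde M$.* Condition on $X,Y,Q$ and $\widehat\pi$. The processes $N_{i\cdot}$ and $N_{\cdot j}$ are then mutually independent. Denote their centered versions by $N'_{i\cdot}$ and $N'_{\cdot j}$. The matrix $\Xi$ is the sum of two linear parts and a bilinear part.

The contribution to $\langle Q,\Xi\rangle$ of the part linear in the $N'_{i\cdot}$ is

$$
m_2^{-1}\sum_iN'_{i\cdot}(F_i),\qquad F_i=\frac g{\widehat\pi}\sum_jQ_{ij}q_j^\circ .
$$

By (11) and (13), its conditional variance is

$$
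\prec n^{-1}\sum_i\int F_i^2\prec h\|Q\|_{\rm op}^2\prec(nh)^{3/2},
$$

where we used $\|\Omega\circ D\|_{\rm op}\le\|D\|_F$. The other linear part satisfies the same bound. Both are $O_p(nh)$.

The bilinear part is (5) with both processes centered. Its entries are conditionally uncorrelated, since any two distinct entries differ in their row or in their column. Apply (11) first to $N'_{i\cdot}$ given $N'_{\cdot j}$, and then to $N'_{\cdot j}$. The variance of an entry is uniformly

$$
\prec\frac{n\epsilon}{(n^2\epsilon)^2}\sum_\ell\mathbb E_0N'_{\cdot j}(1_{B_\ell})^2\prec\frac{h}{n^2\epsilon}=hr_n^2 .
$$

Since $\|Q\|_F^2\prec n^2h$, this part contributes $\prec nh\,r_n$. ∎

### A.3 Completion of the proof

The moment bounds in A.1 give $\sup w=O_p(n^2)$. They also give $1/\inf w=O_p(n^{-2})$, because the Cauchy–Schwarz inequality yields

$$
w\ge L^{-2}\Big(\sum_{i,j}\Omega_{ij}\Big)^2\Big/\sum_{i,j}(\inf a_i\,\inf b_j)^{-2}.
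$$

The Gram matrix of the monomials on a unit square containing the origin has its smallest eigenvalue bounded below. Hence the matrix with entries $W(f_{k+k'},g_{l+l'})/(nh)^2$ has an inverse of order $O_p(1)$. By Lemma 1 and (10), so does its estimated version.

Given $X,Y,\Omega$, the summands of $\widehat A$ are independent. Each has unconditional second moment $O(h^2)$, so $\widehat A$ differs from (3) by $O_p(nh)$.

Let $\beta_{kl}$ be the coefficients, in the basis $f_kg_l$, of the Taylor polynomial of $e^{R_Z}$ at $(s_0,t_0)$. The Taylor remainder on $I\times J$ is $O(h^\gamma)=O(n^{-2\psi})$ for finite $\gamma$, and zero for $\gamma=\infty$. Substituting $\beta$ in (7) gives

$$
\widehat\beta-\beta=O_p\big[n^{-2\psi}+(nh)^{-1}\big]+U',\qquad U'\prec r_n/(nh).
$$

Since $\beta_{00}=e^{R_Z(s_0,t_0)}\ge e^{-L}$, the first claim follows from (10). If $\alpha>\alpha_*$, then $r_n$ is a negative power of $n$. In that case $U'=o_p[(nh)^{-1}]$, which proves the second claim. ∎

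## Appendix B: Proof of Theorem 2

A quantity is called *negligible* if it is $O(n^{-K})$ for every $K$. The symbols $\lesssim$ and $\widetilde O$ hide a constant times a fixed power of $\log n$. A tilde over a random object denotes an independent copy.

### B.1 Two tools

Let $P_\mu$ be the law of a Poisson process with finite intensity measure $\mu$. For bounded complex $f$, put $\mathcal E(f)=e^{-\int f\,d\mu}\prod_x[1+f(x)]$, where the product is over the points of the process. For real $f\ge-1$, this is the likelihood ratio of $P_{(1+f)\mu}$ to $P_\mu$.

Let $\langle f,f'\rangle$ now denote the inner product of $L^2(\mu)$. We use the standard identities (Last and Penrose, 2017, Chapter 18)

$$
\mathbb E_{P_\mu}\big[\mathcal E(f)\overline{\mathcal E(f')}\big]=e^{\langle f,f'\rangle},\qquad \mathcal E(f)=\sum_{d\ge0}\frac{I_d(f^{\otimes d})}{d!}. \tag{16}
$$

The multiple integrals $I_d$ of different orders are orthogonal, and $\|I_d(k)\|^2=d!\,\|k\|^2$ for symmetric $k$. All norms in this appendix are $L^2$ norms. The $L^2(P_\mu)$ distance between two likelihood ratios bounds the total variation distance between the corresponding laws.

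**Lemma 2** *Let $m\asymp n$, let $U_i,V_j,\zeta_{ij}$ be independent random elements, and let $G_{ij}$ be a real function of $(U_i,V_j,\zeta_{ij})$. Suppose that, with deterministic bounds uniform in $i,j$,*

$$
|G_{ij}|=o(n^{-1}),\quad |\mathbb E(G_{ij}\mid U_i)|+|\mathbb E(G_{ij}\mid V_j)|=o(n^{-3/2}),\quad |\mathbb EG_{ij}|=o(n^{-2}).
$$

*Then $\mathbb E\exp(\sum_{i,j}G_{ij})=O(1)$.*

**Proof.** Decompose $G_{ij}-\mathbb EG_{ij}$ into four parts: its projection on $U_i$, its projection on $V_j$, the residual $G_{ij}-\mathbb E(G_{ij}\mid U_i,V_j)$, and a function $G^*_{ij}(U_i,V_j)$ that is centered in each argument. By Hölder's inequality, it suffices to bound the exponential moment of four times the sum of each part. Hoeffding's lemma does this for the two projections, and for the residuals conditionally on $U,V$.

For the last part, put $\Gamma_i=4\sum_jG^*_{ij}$. Given $V$, these variables are independent, centered and eventually bounded by one. A centered variable with $|x|\le1$ satisfies $\mathbb Ee^x\le\exp(\mathbb Ex^2)$. Together with Jensen's inequality, this gives

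$$
\mathbb Ee^{\sum_i\Gamma_i}\le\mathbb E\exp\Big[\sum_i\mathbb E(\Gamma_i^2\mid V)\Big]\le\frac1n\sum_i\mathbb Ee^{n\Gamma_i^2}.
$$

Given $U_i$, Hoeffding's lemma shows that $\Gamma_i$ is sub-Gaussian with variance proxy $o(1/n)$. The right side is therefore bounded. ∎

For a width $h$, fix a smooth function $\kappa:[0,1]\to[0,1]$ with $\kappa(s_0)=\kappa(t_0)=1$. Choose it to vanish outside a set $S$ of measure at most $4h$, and to have $k$th derivative $O(h^{-k})$. When $\gamma=\infty$, take $\kappa\equiv1$. Throughout, $\rho\equiv1$.

### B.2 Proof of part (a)

Take $h=n^{-1/(\gamma+1)}$, $X_i=Y_j=0$ and $z=z_0/(nh)$, with $z_0>0$ small. Compare $Z_{ij}=0$ with $Z_{ij}=\sqrt z\,\kappa\,\zeta_{ij}$, where the $\zeta_{ij}$ are standard normal. Both laws belong to $\mathcal P$, and their targets differ by $z$.

Conditioning on $|\zeta_{ij}|\le\log n$ for all $i,j$ changes the second law negligibly. After this conditioning, $f=\exp(\sqrt z\kappa\zeta-z\kappa^2/2)-1$ has negligible mean and satisfies $|f|\le C\sqrt z(1+|\zeta|)1_S$. Thus $G=\int f\tilde f$ is bounded by one, has negligible mean, and satisfies $\mathbb EG^2\le Cz_0^2/n^2$.

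By (16), the likelihood ratio has second moment

$$
(\mathbb Ee^G)^{nm}\le\exp[Cz_0^2+o(1)].
$$

For small $z_0$, the total variation distance is eventually below $1/2$. Le Cam's two-point bound proves the claim. ∎

### B.3 The priors for part (b)

Let $\alpha<\alpha_*$, take $h$ and $\epsilon$ from (8), and fix a small $\eta>0$. Set

$$
r=\lfloor r_n\rfloor\to\infty,\qquad \theta=\frac{n^{-2\eta}}{\sqrt{nh}},\qquad \sigma=\frac{h^\alpha}{\log^2n},\qquad \varsigma=\frac{h^{-\alpha}}{\sqrt{nh}} .
$$

By (9), $r\varsigma\le\epsilon^{2\alpha}h^{-\alpha}\le h^\alpha$ and $\varsigma\le h^{1/2-\alpha}$. We will use

$$
r\theta\le n^{-2\eta}\epsilon^{2\alpha},\quad n^2\epsilon\le r^{-2},\quad \theta\le n^{-2\eta}\varsigma,\quad r\varsigma\le1,\quad r\varsigma^2\le\sqrt h. \tag{17}
$$

Let $K=\lceil1/\eta\rceil$. The functions $1,x^2,\ldots,x^{2K}$ are linearly independent on $[0,1]$, so some finitely supported signed measure annihilates all of them except $x^2$. Normalize its positive and negative parts to obtain probability measures $\nu_0$ and $\nu_1$. They have different second moments and equal moments of orders $4,6,\ldots,2K$.

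Under prior $e\in\{0,1\}$, draw $\varrho_1,\ldots,\varrho_r$ independently from $\nu_e$. Given these, draw independent pairs $(\omega^X_{k\ell},\omega^Y_{k\ell})$ for $k\le r$ and $0\le\ell\le\lceil1/\epsilon\rceil$. Each pair is standard bivariate normal with correlation $\varrho_k$, conditioned on both coordinates being at most $\log n$ in absolute value.

Let $\varphi(x)=\cos(\pi x/2)1\{|x|\le1\}$, so that $\sum_\ell\varphi^2(x-\ell)=1$. Define $\phi^X_k(t)=\sum_\ell\omega^X_{k\ell}\varphi(t/\epsilon-\ell)$, and define $\phi^Y_k$ likewise. Put

$$
c=\theta\kappa^2,\qquad c_1=\frac c{1+c},\qquad c_2=\frac c{(1+c)^2}.
$$

A draw from the prior specifies the Gaussian model

$$
\begin{aligned}
X_i&=\frac{c_1}{\theta}\chi^X_i+\sqrt c\sum_{k=1}^ru_{ik}\phi^X_k,\qquad Y_j=\frac{c_1}{\theta}\chi^Y_j+\sqrt c\sum_{k=1}^rv_{jk}\phi^Y_k,\\
Z_{ij}&=c_2\sum_{k=1}^r\sqrt{1-\varrho_k^2}\,\zeta_{ijk}.
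\end{aligned} \tag{18}
$$

Here the $u,v,\zeta$ are standard normal, the $\chi$ are $N(0,\sigma^2)$, and all are independent. The terms in $\chi$ serve to conceal the magnitudes of the scores $u$ and $v$.

For every draw, $\sigma_X^2=o(1)$, and by (17),

$$
\begin{aligned}
\mathbb E[X_i(s)-X_i(t)]^2&\le C\sigma^2\min\Big(1,\frac{|s-t|}h\Big)^2+Cr\theta\log^2n\,\min\Big(1,\frac{|s-t|}\epsilon\Big)^2\\
&=o(1)|s-t|^{2\alpha}.
\end{aligned}
$$

The same holds for $Y_j$. For finite $\gamma$, the function $R_Z=c_2\otimes c_2\sum_k(1-\varrho_k^2)$ has Hölder norm $O(r\theta^2h^{-\gamma})=O(n^{-4\eta})$. For $\gamma=\infty$, it is a constant tending to zero. Both priors are thus supported on $\mathcal P$ for large $n$.

Under prior $e$, the ratio $R_Z(s_0,t_0)/(r\theta^2)$ converges in probability to $1-\int x^2d\nu_e$. These two limits differ, and $r\theta^2\asymp n^{-2\psi-4\eta}$ by (10). Suppose that the two marginal laws of the data have total variation distance $o(1)$. Then every estimator errs by a constant multiple of $r\theta^2$ with probability at least $1/2-o(1)$ under one of the priors, since otherwise thresholding it would distinguish them. As $\eta$ is arbitrary, part (b) follows. It remains to prove this total variation bound.

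### B.4 Reduction to one component

At negligible cost, condition every $u,v,\zeta$ to be at most $\log n$ in absolute value. The intensity determined by (2) and (18) is

$$
\exp\Big[\frac{c_1}\theta(\chi_i^X+\chi_j^Y)-\frac{\sigma^2c_1^2}{\theta^2}\Big]\prod_{k=1}^r\Phi_{ijk}\exp\Big(y_kc_2\zeta_{ijk}-\frac{y_k^2c_2^2}2\Big),
$$

where $y_k=\sqrt{1-\varrho_k^2}$ and, dropping indices,

$$
\Phi=\exp\Big\{\sqrt c\,(u\phi^X+v\phi^Y)-\frac c2\big[(\phi^X)^2+(\phi^Y)^2\big]\Big\}.
$$

As a function of $(u,v)$, this is the likelihood ratio of a normal shift by $\sqrt c(\phi^X,\phi^Y)$. Its average over untruncated $\omega$ is therefore a ratio of two bivariate normal densities, namely

$$
\bar\Phi=\frac{e^{c_1(u^2+v^2)/2}}{1+c}H_\varrho(u,v),\qquad H_\varrho(u,v)=\mathcal M_{\varrho c_1}\Big(\frac u{\sqrt{1+c}},\frac v{\sqrt{1+c}}\Big). \tag{19}
$$

Here $\mathcal M$ is Mehler's kernel,

$$
\begin{aligned}
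\mathcal M_z(x,x')&=\frac1{\sqrt{1-z^2}}\exp\frac{2zxx'-z^2(x^2+x'^2)}{2(1-z^2)}\\
&=1+zxx'+\frac{z^2}2(x^2-1)(x'^2-1)+\cdots .
\end{aligned}
$$

By the Cauchy–Schwarz inequality, truncating $\omega$ changes this average by a uniformly negligible amount.

We connect the two marginal laws in $3r$ steps, changing one component at each step:

1. replace each $\Phi$ by $\bar\Phi$;
2. change the law of each $\varrho_k$ from $\nu_0$ to $\nu_1$;
3. restore each $\Phi$.

It suffices to bound the total variation distance at every step by $o(1/r)$, uniformly.

Consider a step involving component $k$, and drop this index. Condition on all variables of the other components and on

$$
\bar\chi_i^X=\chi_i^X+\theta u_i^2/2,\qquad \bar\chi_j^Y=\chi_j^Y+\theta v_j^2/2 .
$$

In steps of the first and third kinds, also condition on $\varrho$ and the $\zeta_{ij}$. The conditioning variables have the same law on both sides of the step, so it suffices to compare the conditional laws of the data.

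The product of the factor involving $\chi$ with $(1+c)^{-1}e^{c_1(u_i^2+v_j^2)/2}$ is now known. Let $\mu_{ij}(t)$ be this product times the factors of the other components, and times the $\zeta$ factor of the present component if it has been conditioned on. We take $\mu$ as the reference intensity on $\{1,\ldots,n\}\times\{1,\ldots,m\}\times[0,1]$.

Outside an event of negligible probability, all $|\bar\chi|\le2\sigma\log n$ and all $\mu_{ij}(t)\le2$. The first claim follows from the normal tail bound and $\theta\le n^{-2\eta}h^\alpha$. For the second, Hoeffding's inequality bounds by $\sqrt r\log^3n$ every sum $\sum_{k'}u_{ik'}\omega^X_{k'\ell}$ or $\sum_{k'}v_{jk'}\omega^Y_{k'\ell}$ over the other oscillating components. Hence

$$
|\log\mu_{ij}|\le C/\log n+\widetilde O(\sqrt{r\theta}+r\theta)=o(1).
$$

From now on, fix conditioning values satisfying these bounds. Expectations refer to the conditional law.

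The $u_i$ and $v_j$ remain independent, symmetric and bounded by $\log n$, and their laws do not depend on $\varrho$. Conditioning multiplies the density of $u_i$ by a factor proportional to

$$
\exp\Big(\frac{\bar\chi_i^X\theta u^2}{2\sigma^2}-\frac{\theta^2u^4}{8\sigma^2}\Big)=1+\widetilde O(n^{-2\eta}\varsigma),
$$

and similarly for $v_j$. Consequently,

$$
|\mathbb Eu_i^2-1|+|\mathbb Ev_j^2-1|\lesssim\varsigma . \tag{20}
$$

For complex $\varrho,y$ with $|\varrho|,|y|\le2n^\eta$, define

$$
f_{ij}^{\varrho,y}=H_\varrho(u_i,v_j)\exp(yc_2\zeta_{ij}-y^2c_2^2/2)-1,\qquad \vartheta=\theta(1+|\varrho|+|y|).
$$

In steps where $\zeta$ is conditioned on, we use only $y=0$. These functions vanish outside $S$ and satisfy

$$
\begin{gathered}
f_{ij}^{\varrho,y}=c_2(\varrho u_iv_j+y\zeta_{ij})+\widetilde O(\vartheta^2),\\
|\mathbb E(f_{ij}^{\varrho,y}\mid u_i)|+|\mathbb E(f_{ij}^{\varrho,y}\mid v_j)|\lesssim\vartheta^2,\qquad |\mathbb Ef_{ij}^{\varrho,y}|\lesssim\vartheta^2\varsigma^2 .
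\end{gathered} \tag{21}
$$

The first line is a Taylor expansion, and symmetry gives the conditional bounds. For the last bound, the $\zeta$ factor has mean one up to a negligible error. The linear and cubic terms of Mehler's expansion have mean zero by symmetry. The quadratic term has mean $\widetilde O(\vartheta^2\varsigma^2)$ by (20). The remainder is $\widetilde O(\vartheta^4)$, and $\vartheta\le5\varsigma$.

Apply Lemma 2 with $U_i=(u_i,\tilde u_i)$, $V_j=(v_j,\tilde v_j)$, the cell variables $(\zeta_{ij},\tilde\zeta_{ij})$, and

$$
G_{ij}=2\,{\rm Re}\int\mu_{ij}f_{ij}^{\varrho,y}\,\overline{\tilde f_{ij}^{\varrho,y}} .
$$

By (9), (17) and (21), the three quantities in that lemma are bounded, up to logarithms, by

$$
h\vartheta^2\lesssim n^{-1-2\eta},\qquad h\vartheta^4\lesssim n^{-3/2-4\eta},\qquad h\vartheta^4\varsigma^4\lesssim n^{-2-4\eta}.
$$

Thus, uniformly in $\varrho$ and $y$,

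$$
\mathbb E\exp\big(2\,{\rm Re}\langle f^{\varrho,y},\tilde f^{\varrho,y}\rangle\big)=O(1). \tag{22}
$$

### B.5 Averaging an oscillation

**Lemma 3** *A step of the first or third kind has total variation distance $\lesssim n^{-2\eta}/r$.*

**Proof.** With the oscillation present, the intensity is $\mu(1+f)$, where $1+f$ is the product of

$$
\sqrt{1+c}\,\exp\big[\sqrt c\,u\phi^X-c(\phi^X)^2/2-c_1u^2/2\big]
$$

and the same expression in $(v,\phi^Y)$. The part of the displayed factor that is even in $u$ equals

$$
1+\frac c2(u^2-1)\big[(\phi^X)^2-1\big]+\widetilde O(\theta^2).
$$

Hence, by (20),

$$
|f|\lesssim\sqrt\theta,\qquad |\mathbb E(f\mid\omega)|\lesssim\theta\varsigma . \tag{23}
$$

Put $f^*=\mathbb E(f\mid u,v)$. By (19), it differs negligibly from $f^{\varrho,0}$. The total variation distance between two Poisson laws is at most the $L^1$ distance between their intensities. It is therefore enough to bound $\|\mathbb E\,\mathcal E(f)-\mathbb E\,\mathcal E(f^*)\|$.

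Let $T_*=\langle f^*,\tilde f^*\rangle$ and $T=\langle f,\tilde f\rangle-T_*$. Write $\mathbb E_\omega$ for the average over $\omega$ and $\tilde\omega$. Jensen's inequality gives $\mathbb E_\omega e^{\langle f,\tilde f^*\rangle}\ge e^{T_*}$. Expanding the square by (16), we obtain

$$
\|\mathbb E\,\mathcal E(f)-\mathbb E\,\mathcal E(f^*)\|^2\le\mathbb E\big[e^{T_*}(\mathbb E_\omega e^T-1)\big]. \tag{24}
$$

Now $T=\int_S\Psi$, where

$$
\Psi(t)=\sum_{i,j}\mu_{ij}(t)\big[f_{ij}\tilde f_{ij}-f^*_{ij}\tilde f^*_{ij}\big](t).
$$

Let $T_\ell$ be the contribution of $[\ell\epsilon,(\ell+1)\epsilon)$ to $T$. Under $\mathbb E_\omega$ it is centered and depends only on the coefficients with indices $\ell$ and $\ell+1$. The even-indexed $T_\ell$ are thus independent, as are the odd-indexed ones. Also, $|T_\ell|\lesssim n^2\epsilon\theta$, so $|T_\ell|\le1/2$ for large $n$. Apply the Cauchy–Schwarz inequality to the two families, followed by $\mathbb Ee^x\le\exp(\mathbb Ex^2)$. This gives

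$$
\mathbb E_\omega e^T\le\exp\Big(2\sum_\ell\mathbb E_\omega T_\ell^2\Big)\le e^V,\qquad V=2\epsilon\int_S\mathbb E_\omega\Psi(t)^2\,dt .
$$

Fix $t,\omega,\tilde\omega$. By (23), changing one pair $(u_i,\tilde u_i)$ or $(v_j,\tilde v_j)$ changes $\Psi(t)$ by $\widetilde O(n\theta)$. Its mean over these pairs is $\widetilde O(n^2\theta^2\varsigma^2)$, which is $\widetilde O(n^{3/2}\theta)$ because $\varsigma^2\le\sqrt h$. McDiarmid's inequality shows that $\Psi(t)$ has sub-Gaussian norm $\lesssim n^{3/2}\theta$. Therefore $2\epsilon|S|\Psi(t)^2$ has sub-exponential norm

$$
\lesssim\epsilon hn^3\theta^2\le n^{-4\eta}r^{-2}.
$$

The function $(e^x-1)^2$ is convex on $[0,\infty)$. Jensen's inequality over $t,\omega,\tilde\omega$ then yields

$$
\mathbb E(e^V-1)^2\le\frac1{|S|}\int_S\mathbb E\big(e^{2\epsilon|S|\Psi(t)^2}-1\big)^2dt\lesssim(n^{-4\eta}r^{-2})^2 .
$$

Finally, $\mathbb Ee^{2T_*}=O(1)$ by (22). The Cauchy–Schwarz inequality bounds (24) by $\widetilde O(n^{-4\eta}r^{-2})$. ∎

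### B.6 Changing the law of a correlation

**Lemma 4** *A step of the second kind has total variation distance $\lesssim n^{-4\eta}/r+n^{-2}$.*

**Proof.** Let $F(\varrho)=\mathbb E\,\mathcal E(f^{\varrho,y})$, where $y^2=1-\varrho^2$. The two likelihood ratios to be compared are $\int F\,d\nu_0$ and $\int F\,d\nu_1$.

Since the $\zeta_{ij}$ are symmetric, $\mathbb E\,\mathcal E(f^{\varrho,y})$ is an even holomorphic function of $y$. Thus $F$ is a well-defined holomorphic $L^2(P_\mu)$-valued function on $|\varrho|\le n^\eta$. It is even because the $u_i$ are symmetric, and it is bounded by (16) and (22). Cauchy's estimates give

$$
F(\varrho)=\sum_{d\ge0}F_{2d}\,\varrho^{2d},\qquad \|F_{2d}\|\le Cn^{-2d\eta}.
$$

By the choice of $\nu_0$ and $\nu_1$,

$$
\Big\|\int F\,d(\nu_0-\nu_1)\Big\|\le\|F_2\|+O(n^{-2}). \tag{25}
$$

To bound $F_2$, average the likelihood ratio of cell $(i,j)$ over $\zeta_{ij}$ alone and expand it in $\varrho$. Its constant term $p^0_{ij}$ does not depend on $u,v$. Its linear term is $u_iv_j$ times a function of the data. For distinct cells, $\mathbb E(u_iv_ju_{i'}v_{j'})=0$, so products of two linear terms do not contribute. Therefore

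$$
F_2=\sum_{i,j}p^{(2)}_{ij}\prod_{(i',j')\ne(i,j)}p^0_{i'j'}, \tag{26}
$$

where $p^{(2)}_{ij}$ is the coefficient of $\varrho^2$ in $p_{ij}(\varrho)=\mathbb E\,\mathcal E(f_{ij}^{\varrho,y})$.

For complex $|\varrho|\le1$, we bound the terms in the expansion (16) of $p_{ij}(\varrho)$ using (20) and (21).

- The kernel of order one has norm $\lesssim\sqrt h\,\theta^2\varsigma^2$.
- The kernel of order two is $c_2\otimes c_2+\widetilde O(\theta^2\varsigma)1_{S\times S}$. Here we use the cancellation $\varrho^2+y^2=1$.
- The terms of order three and higher have total norm $\lesssim(\sqrt h\,\theta)^3$.

By (17), it follows that

$$
\big\|p_{ij}(\varrho)-1-\tfrac12I_2(c_2\otimes c_2)\big\|\lesssim\theta^2(\sqrt h\,\varsigma^2+h\varsigma)\le2h\theta^2/r .
$$

Cauchy's estimate gives $\|p^{(2)}_{ij}\|\lesssim h\theta^2/r$, and setting $\varrho=0$ gives $\|p^0_{ij}-1\|\lesssim h\theta^2$.

Under $P_\mu$, the cells are independent, $p^0_{ij}$ has mean one, and $p^{(2)}_{ij}$ has mean zero. Since $nh\theta^2=n^{-4\eta}$, any product of the $\|p^0_{ij}\|^2$ over distinct cells is bounded. Moreover,

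$$
\big|\mathbb E_{P_\mu}\big[p^{(2)}_{ij}p^0_{ij}\big]\big|\le\|p^{(2)}_{ij}\|\,\|p^0_{ij}-1\|\lesssim(h\theta^2)^2/r .
$$

Expanding the squared norm of (26) into diagonal and off-diagonal terms now gives

$$
\|F_2\|^2\lesssim\frac{n^2(h\theta^2)^2+n^4(h\theta^2)^4}{r^2}\lesssim\frac{n^{-8\eta}}{r^2}.
$$

Together with (25), this proves the lemma. ∎

Since $r\le\sqrt n$, the bounds of Lemmas 3 and 4 sum to $o(1)$ over the $3r$ steps. This is the total variation bound required in B.3, and Theorem 2 is proved. ∎
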